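# On the Complexity of Non-Stationary Policy Iteration for Markov Decision Processes of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Stationary Policy Iteration loops over the last $m$ greedy policies, and its error bound improves as $m$ grows. We ask what the period costs in running time when there are no errors. We exhibit one finite Markov Decision Process and one stationary initial policy from which, for discount factors close to $1$, the algorithm needs $2^{\Theta(m)}$ iterations. Standard Policy Iteration needs a constant number. The reason is that the loop can serve as the tape of an arbitrary machine, and we show that predicting the algorithm is PSPACE-complete on a fixed process. In terms of the horizon $H$, a period of order $\log H$ can force $\Omega(H/\log H)$ iterations with a constant number of states. Evaluating the loop less often, once per period, keeps the error bound and makes this number polylogarithmic in $H$.

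## 1 Introduction

For a $\gamma$-discounted Markov Decision Process (MDP) with horizon $H=1/(1-\gamma)$, Scherrer and Lesner [14] proposed to run Policy Iteration on the policy $\pi_{k,m}$ that loops over the last $m$ greedy policies. From arbitrary policies $\pi_1,\dots,\pi_m$, their Non-Stationary Policy Iteration computes, for $k\ge m$,

$$
\text{NSPI}(m):\qquad v_k\leftarrow v_{\pi_{k,m}}+\epsilon_k,\qquad \pi_{k+1}\in\mathcal G(v_k). \tag{1}
$$

Here $\mathcal G(v)$ is the set of policies greedy for $v$, and $\|\epsilon_k\|_\infty\le\epsilon$. The case $m=1$ is Howard's Policy Iteration. Longer periods are motivated by the following guarantee.

**Theorem 1** ([14, Theorem 4]). *For all $k\ge m$, the loss of $\pi_{k,m}$ satisfies*

$$
\|v_*-v_{\pi_{k,m}}\|_\infty\le\gamma^{k-m}\|v_*-v_{\pi_{m,m}}\|_\infty+\frac{2(\gamma-\gamma^{k+1-m})}{(1-\gamma)(1-\gamma^m)}\,\epsilon .
$$

The second term is well understood: it is tight [8], and it has been extended to other norms and to games [8, 12, 9]. The first term describes convergence, and only promises the rate of Value Iteration. For $m=1$, exact convergence has a large literature. The algorithm is strongly polynomial when $\gamma$ is fixed [15, 6, 13]. Otherwise it can be exponential in the number of states [5, 2, 7], even on deterministic MDPs [16], and predicting algorithms of this family can be PSPACE-complete [3, 4]. All these lower bounds need larger and larger instances. On any one MDP, Howard's algorithm stops after a number of iterations bounded independently of $\gamma$.

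We ask whether a small MDP stays easy when the period grows. To our knowledge the question has not been considered, and the answer is no. Section 3 shows that exact NSPI can simulate a tape machine: the MDP holds the program, and the loop holds the tape. Section 4 deduces three results:

- On a single MDP, from a stationary initial policy, the loss stays of order $H$ for $2^{\Omega(m)}$ iterations.
- The rate of Theorem 1 is tight up to a logarithmic factor on MDPs of constant size.
- Predicting the iterates is PSPACE-complete on a single MDP.

Section 5 gives a variation that keeps the bound of Theorem 1 and avoids the slowdown. We first set up notation.

## 2 Background

We consider finite MDPs [10] with $n$ states, state-dependent action sets, and rewards bounded in absolute value by $R_{\max}$. We put $V_{\max}=HR_{\max}$. The set of deterministic stationary policies is $\Pi$. As usual, $T_\pi v=r_\pi+\gamma P_\pi v$ and $Tv=\max_\pi T_\pi v$, the optimal value $v_*$ is the fixed point of $T$, and $\pi\in\mathcal G(v)$ means $T_\pi v=Tv$.

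The *loop* $\pi_{k,m}$ plays $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$ and repeats. Its value is the fixed point of $T_{k,m}=T_{\pi_k}\cdots T_{\pi_{k-m+1}}$, whose linear part is written $\Gamma_{k,m}$. Until Section 5 we take $\epsilon=0$. Ties may be broken arbitrarily.

It is useful to view NSPI on the *ring*. This is the MDP whose *nodes* $(s,t)$ consist of a state and a *phase* $t\in\mathbb Z/m\mathbb Z$, and in which each transition lowers the phase by one. The loop $\pi_{k,m}$ is the stationary policy of the ring that plays $\pi_j$ at phase $j$, for $k-m<j\le k$. Iteration $k+1$ *updates* phase $k+1$: each node of that phase takes an action of largest value under the current loop. Thus updates and trajectories travel around the ring in opposite directions. We call $m$ consecutive iterations a *sweep*.

By the policy improvement theorem, node values never decrease. If a whole sweep leaves them unchanged, they satisfy the optimality equation. The loop is therefore optimal by iteration $m|\Pi|^m$, which is $2^{O(m)}$ for a fixed MDP.

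## 3 Simulating a tape machine with NSPI

A *machine* has a finite state set $Q$, a finite alphabet $\Sigma$, and a transition map $\delta:Q\times\Sigma\to Q\times\Sigma$. The alphabet consists of a marker $\#$, a blank $\square$, and *digit letters* $a$, each carrying a digit $d(a)\in\{0,1\}$. The machine rewrites $\#$ as $\#$, $\square$ as $\square$, and digit letters as digit letters. Each state $q$ carries a bit $\tau(q)$, which flips exactly when $\#$ is read.

A *tape* $w=w_0\cdots w_{L-1}$ consists of $\#$, then $\ell$ digit letters, then blanks. Its *number* is $N(w)=\sum_{i=1}^{\ell}2^{i-1}d(w_i)$. A *pass* reads and rewrites the cells $0,\dots,L-1$ in order.

**Theorem 2.** *For every machine and $\theta\in(0,1)$ there is an MDP $M_\theta$ with the following property. Its states, actions and rewards depend only on the machine, and its rewards lie in $[-20,1]$. Let $p=2|\Sigma|+12$, $L\ge40$, $m=pL$ and $1\le\ell<L$, and assume*

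$$
m(1-\gamma)\le \frac{2^{-\ell}\,\theta^m(1-\theta)}{400}. \tag{2}
$$

*If the loop encodes $(q,w)$, in the sense defined below, and a pass leads to $(q',w')$ with $N(w')>N(w)$, then one sweep of NSPI$(m)$ produces a loop that encodes $(q',w')$. Moreover, if the loop at iteration $k$ encodes a configuration, the loss is at least $H/(8p)$ at all iterations $m,\dots,k$.*

The condition on $N$ reflects the fact that values must increase. It does not limit the machine, which can run a counter alongside any other computation.

The remainder of this section proves the theorem. The idea is to build two nearly identical *lanes* $A$ and $B$ that contain small faults. The algorithm repairs them alternately, so the lane of higher value keeps changing, and the timing of the changes reveals the tape. If "leads into $A$" stands for true, a greedy choice computes a disjunction when $A$ is ahead and a conjunction when $B$ is ahead. Each lane has two *tracks*. While one is read, the next tape is written on the other, together with fresh faults.

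**Example 1** (the MDP $M_\theta$).

*Stages.* Every state has a stage in $\{0,\dots,p-1\}$, and every transition lowers the stage by one modulo $p$. When a transition described below skips stages, it is padded with states that have a single action of reward $0$. All unspecified rewards are $0$.

We only consider nodes whose phase is congruent to their stage modulo $p$. This set is closed under transitions, so the other nodes do not affect it. The nodes of phases $pi,\dots,pi+p-1$ form *block* $i\in\mathbb Z/L\mathbb Z$, which contains one copy of every state. A transition to a lower stage stays in the block, and a transition to a higher stage goes to block $i-1$.

The table assigns states to the even stages. For each letter $a$ it also defines a *schedule* $\Lambda_a$, which names one lane per even stage.

| Stage $j$ | States | $\Lambda_a(j)$ |
|---|---|---|
| $0$ | terminals | $A$ |
| $2,4,\dots,p-12$ (one per letter $c$) | $\mathrm{Test}_c$ | $A$ if $c=a$, otherwise $B$ |
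| $p-10$ | And states | $B$ |
| $p-8$ | Or states, registers | $A$ |
| $p-6$ | gates of $B$ | $A$ |
| $p-4$ | gates of $A$, selectors of $B$ | $B$ |
| $p-2$ | selectors of $A$ | $A$ |

*Lanes.* Each lane $\lambda\in\{A,B\}$ has two tracks $\tau\in\{0,1\}$. Every state of a track comes in three *modes*: clean, dirty and idle. Transitions preserve the lane, track and mode unless stated otherwise.

A track has an *entry* at stage $p-1$, which leads to its *selector*. The *start* of a track of $A$ is its clean entry. The start of a track of $B$ is its clean entry with probability $\theta$ and its dirty entry otherwise.

The selector has one action per letter $a$, leading into *corridor* $a$. This corridor visits the following states in decreasing order of stage.

- A *site* at every odd stage $j\le p-3$ such that $\Lambda_a(j-1)\ne\lambda=\Lambda_a(j+1)$. In clean mode it has two actions. *Intact* goes on in clean mode. *Faulty* goes on in clean mode with probability $\theta^2$ and in dirty mode otherwise. In the other modes the site simply goes on.
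- One *gate*, with two actions. *Open* goes on. *Closed* moves to an Or state specified below.
- A *terminal*, which depends on $a$:
  - For $a=\square$, it moves to the entry.
  - For a digit letter in idle mode, it also moves to the entry. In the other modes it earns $d(a)$ and moves to the entry, becoming idle with probability $1/2$.
  - For $a=\#$, it is called a *hub* and has two actions. *Stay* moves to the start of its own track, and *switch* to the start of the other track of the lane. In clean mode both earn $1/2$. In the other modes stay earns $0$ and switch earns $1$.

*Control.* The actions *true* and *false* move to the idle entry of track $0$ in lane $A$ and lane $B$, respectively. Every action that moves to a Test, And, Or or register state has reward $-20$, which we call a *penalty*.

- $\mathrm{Test}_c$ has the actions true and false.
- $\mathrm{And}_{q,c}$ has the action true, a move to $\mathrm{Test}_c$, and a move to $\mathrm{Reg}_q$ (which lies in block $i-1$).
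- For $E\subseteq Q\times\Sigma$, $\mathrm{Or}_E$ has the action false and a move to each $\mathrm{And}_{q,c}$ with $(q,c)\in E$.
- The register $\mathrm{Reg}_q$ is a separate copy of $\mathrm{Or}_E$, where $E$ is the set of pairs whose next state is $q$.

If $\delta(q,b)=(q',b')$, the letter *prescribed* by $(q,b)$ is $b$ for track $\tau(q)$ and $b'$ for the other track. Let $E$ be the set of pairs that prescribe $a$ for track $\tau$. A closed gate of corridor $a$ in track $\tau$ moves to $\mathrm{Or}_E$ in lane $A$, and to $\mathrm{Or}_{(Q\times\Sigma)\setminus E}$ in lane $B$. This completes the construction.

A corridor of a block is *in use* if, in all three modes, the selector chooses it and its gate is open. The registers of a block *hold* $q$ if $\mathrm{Reg}_q$ moves to an And node that plays true, while all other registers play false.

Given $(q,w)$, call track $1-\tau(q)$ *active* and the other one *passive*. A loop whose next update is stage $1$ of block $0$ *encodes* $(q,w)$ if the following hold.

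1. Every track has a corridor in use in every block, and it is corridor $\#$ exactly in block $0$. In both active tracks these corridors spell $w$, and all their sites are faulty.
2. In block $0$, the hubs of the active tracks stay and those of the passive tracks switch.
3. The registers of block $L-1$ hold $q$.

Such a loop exists whenever $q$ is the next state of some pair. The ensuing sweep updates the rest of block $0$, then blocks $1,\dots,L-1$, and finally the hubs of block $0$.

Write $u=2^{-\ell}$ and $\eta=m(1-\gamma)$. By (2), $\eta\le u/400$ and $\gamma^{2m}\ge1/2$. Let $S_\lambda$ be the current value of the start of the active track of lane $\lambda$ in block $L-1$. The first lemma shows that repairs make the lanes follow the schedule.

**Lemma 1.** *Suppose that the corridors in use in both active tracks spell $w$, and that their hubs in block $0$ stay. Suppose that their sites are intact if already updated in this sweep, and faulty otherwise. Then $S_\lambda\ge0$ and $(1-\gamma^m)S_\lambda\le5/2$. When an even stage $j$ of block $i$ is about to be updated, $|S_A-S_B|\ge100$, and the larger value belongs to lane $\Lambda_{w_i}(j)$.*

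*Proof of Lemma 1.* A trajectory from the start is not idle with probability $2^{h-\ell}$ when it reaches the terminal of a block $h\le\ell$. Its digit rewards over one lap are therefore worth

$$
D(w)=\sum_{h=1}^{\ell}\gamma^{m-1-ph}\,2^{h-\ell}d(w_h),\qquad 2uN(w)-2\eta\le D(w)\le2uN(w)<2. \tag{3}
$$

Let $f_\lambda$ be the number of faulty sites in the corridors in use in the active track of $\lambda$. Put $e_A=2f_A$ and $e_B=2f_B+1$, both at most $m$. The trajectory reaches the hub in clean mode with probability $u\theta^{e_\lambda}$. Hence

$$
(1-\gamma^m)S_\lambda=D(w)+\tfrac12\gamma^{m-1}u\,\theta^{e_\lambda},
$$

which gives the first claim.

Every schedule begins and ends with $A$. So the sweep begins with $f_A=f_B$, and the repairs alternate $B,A,B,A,\dots$. If $\Lambda_{w_i}(j)=A$, then $f_A=f_B$ and $e_A=e_B-1$. Otherwise $f_B=f_A-1$ and $e_B=e_A-1$. In both cases the scheduled lane is ahead by at least $u\theta^m(1-\theta)/(4\eta)\ge100$. ∎

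An action in block $i$ has *type* $(\lambda,\nu)$, with $\nu\in\{0,1,2\}$, if the trajectory that begins with it and follows the current loop pays exactly $\nu$ penalties before its first entry, and this entry is in lane $\lambda$. We require the entry to be in block $i-1$, except at stages $p-10$ and $p-8$, where block $i-2$ is also allowed. Consider the following rule for a letter $b$.

> **(R)** At an even stage $j\ge2$, an action with a type in lane $\Lambda_b(j)$ is strictly better than one with a type in the other lane. Within a lane, $\nu=0$ is strictly better than $\nu>0$.

The second lemma shows that this rule carries out one step of the machine.

**Lemma 2.** *Suppose that the registers of block $i-1$ hold $q$, and that the updates of block $i$ obey (R) for the letter $b$. Then in block $i$:*

- *$\mathrm{Or}_E$ plays false if and only if $(q,b)\notin E$, and the registers hold the next state;*
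- *in each track, the gates of the prescribed corridor choose open, and the selectors choose that corridor.*

*Each conclusion uses (R) only up to the stage concerned.*

*Proof of Lemma 2.* We take the stages in order.

*Tests.* The actions true and false have types $(A,0)$ and $(B,0)$. So $\mathrm{Test}_c$ plays true exactly when $c=b$.

*And nodes ($B$ is ahead).* The move to $\mathrm{Test}_c$ has type $(A,1)$ if $c=b$, and $(B,1)$ otherwise. The move to a register has type $(A,2)$ for $\mathrm{Reg}_q$, and $(B,1)$ otherwise. So $\mathrm{And}_{q,b}$ plays true, and every other And node plays an action of type $(B,1)$.

*Or nodes and registers ($A$ is ahead).* The move to $\mathrm{And}_{q,b}$ has type $(A,1)$, and moves to other And nodes have type $(B,2)$. So the node moves to $\mathrm{And}_{q,b}$ if it can, and plays false otherwise.

*Gates.* In lane $\lambda$, open has type $(\lambda,0)$. Closed has type $(B,1)$ if its Or node plays false, and $(A,2)$ otherwise. By the choice of the Or nodes, closed thus leads back to lane $\lambda$, with a penalty, for the prescribed corridor. It leads to the other lane for all remaining corridors. The gates of $\lambda$ are updated when the other lane is ahead, so those of the prescribed corridor open and the rest close.

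*Selectors.* Those of lane $\lambda$ are updated when $\lambda$ is ahead. The prescribed corridor has type $(\lambda,0)$, and all other corridors have a type in the other lane. ∎

With both lemmas in hand, we can follow a whole sweep.

*Proof of Theorem 2.* We show by induction on the first $m-1$ iterations of the sweep that:

- (a) the updates of block $i$ obey (R) for the letter $w_i$;
- (b) the sites of the prescribed corridors become intact in the active tracks and faulty in the passive tracks.

Suppose this holds so far, and let the next update be in block $i$. Lemma 2 applies to all earlier updates. The letters prescribed for the active tracks are those already in use, so the hypotheses of Lemma 1 hold.

*Proof of (a).* Every entry reached by an action that has a type leads, through corridors in use, to a hub of block $0$. For entries of blocks $0,\dots,i-1$ this follows from Lemma 2. Other entries occur only when $i=0$, or when $i=1$ and the stage is at most $p-8$. At those times no gate or selector outside block $0$ has been updated, and corridor $\#$ has remained in use in block $0$.

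An action of type $(\lambda,\nu)$ therefore reaches the start of the active track of $\lambda$ in block $L-1$ after some $t\le2m$ steps. Its value has three parts.

- The rewards other than penalties are worth between $0$ and $4$. They amount to at most $1$ at the terminal of block $i$, at most $2$ in expectation from later digits, and at most $1$ at the hub.
- The penalties are worth between $-20\nu$ and $-20\nu+1$, since they are paid within $m$ steps.
- The remainder $\gamma^tS_\lambda$ lies in $[S_\lambda-5,S_\lambda]$, since $(1-\gamma^{2m})S_\lambda\le5$.

So the value is within $5$ of $S_\lambda-20\nu$. Together with the gap of $100$ in Lemma 1, this gives (R).

*Proof of (b).* From a site of a prescribed corridor down to the hub of block $0$, all gates and selectors have been updated, and they act alike in all modes. We can thus couple a clean and a dirty trajectory so that they collect the same digits and become idle together. Their returns differ only if the first one reaches the hub clean, which has positive probability. It then earns $1/2$, while the dirty one earns $0$ if the hubs stay and $1$ if they switch. So clean is strictly better than dirty in an active track, and strictly worse in a passive track.

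*The last iteration.* The passive tracks now spell $w'$. Fix a lane. Let $S$ and $S'$ be the values of its active and passive starts in block $L-1$, and let $\kappa,\kappa'\le u$ be their probabilities of reaching the hub clean. Then

$$
S=D(w)+\gamma^{m-1}\frac{\kappa}{2}+\gamma^mS,\qquad
S'=D(w')+\gamma^{m-1}\Big(1-\frac{\kappa'}{2}\Big)+\gamma^mS .
$$

By (3) and $N(w')\ge N(w)+1$, we have $S'-S\ge(2u-2\eta)+(1-u-\eta)$. Hence

$$
\gamma(S'-S)\ge1+u-5\eta>1. \tag{4}
$$

The two rewards of a hub differ by at most $1$, so every hub of block $0$ now moves to the formerly passive track. The tracks have exchanged roles, and the loop encodes $(q',w')$.

*The loss.* In an encoding loop, every phase contains an idle node on the route in use in the active track of $A$. This node earns nothing before it reaches the start, so its value is at most $S_A\le5H/m\le H/(8p)$. From the same state, a policy that opens all gates, selects $\#$ and switches earns at least $1/2$ within $2p$ steps, and again every $p$ steps. Its value is at least

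$$
\frac{\gamma^{2p}}{2(1-\gamma^p)}\ge\frac{H}{4p}.
$$

So every phase contains a node with loss at least $H/(8p)$. Since node values never decrease, the same was true at all earlier iterations. ∎

## 4 Lower bounds for NSPI

The first two results use the *counter* machine. Its alphabet is $\{\#,\square,0,1\}$, so $p=20$, and its state consists of $\tau$ and a carry bit. It sets the carry when it reads $\#$ and then performs a binary increment. From $N=0$, it increases $N$ during $2^\ell-1$ passes.

### Dependence on the period

**Theorem 3.** *There are a finite MDP and a stationary policy $\pi$, both independent of $m$ and $\gamma$, with the following property. Let $m=20L$ with $L\ge40$, and let $H\ge4^m$. Then NSPI$(m)$, started from $\pi_1=\dots=\pi_m=\pi$, satisfies*

$$
\|v_*-v_{\pi_{k,m}}\|_\infty\ge\frac{H}{160}\qquad\text{for all } m\le k\le m\,2^{L-1}.
$$

With the upper bound of Section 2, the number of iterations on this MDP is $2^{\Theta(m)}$, whereas Howard's algorithm needs at most $|\Pi|$. A stationary loop does not encode a tape, so the proof adds a device that writes one during the first sweep.

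*Proof of Theorem 3.* Take the counter with $\theta=1/2$ and $\ell=L-1$, so that (2) holds. We make three additions.

1. The machine gets a state $\beta$. On the letter $0$, it prescribes $\#$ for both tracks and moves to the state with $\tau=0$ and the carry set. On other letters it stays in $\beta$ and prescribes the letter read. Lemma 2 is unaffected.
2. Each lane gets a *cycle* of $p$ states, one per stage. For even $j\in[2,p-2]$, put $x(j)=1$ if $\Lambda_0(j)=A$ and $x(j)=-1$ otherwise. Put $x(0)=x(p)=0$. At an odd stage $j$ the cycle has two actions that both go on. One is free. The other costs the positive part of $x(j+1)-x(j-1)$ in lane $A$, and its negative part in lane $B$. The total cost per block is the same in both lanes, and is at most $6$.
3. Each entry of track $\tau$ gets an action *quit*, which costs $1+2\tau$ and moves to stage $p-2$ of the cycle of its lane.

Under $\pi$, all entries quit, the cycles pay all their costs, and the registers hold $\beta$. Since this loop is stationary, we may shift the blocks by one phase so that iteration $m+1$ updates the hubs of block $0$. As $2\gamma>1$, they all move to track $0$.

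We claim that the next $m-1$ iterations satisfy three properties:

- they obey (R) for the letter $0$;
- they satisfy (b) above, with track $0$ active;
- they make every entry go on to its selector.

We again use induction. The proof of (b) is unchanged.

For (R), let $y_\lambda$ be the node of the cycle of $\lambda$ at stage $p-2$ of block $L-2$. The trajectory of an action of type $(\lambda,\nu)$ crosses phase $0$, quits in block $L-1$ or $L-2$, and arrives at $y_\lambda$. The arrival time is at most $2m$ and is the same for all actions of the node that have a type. Until then, the rewards other than penalties are worth between $-9$ and $4$. This gives the second half of (R).

Updated nodes of the cycles pay nothing. So when stage $j$ is about to be updated, a lap of $B$'s cycle costs $x(j)$ more than a lap of $A$'s. Discounting changes each lap cost by at most $6L\eta\le1/4$. Thus the values of $y_A$ and $y_B$ differ by at least $1/(2\eta)\ge200$, in favour of $\Lambda_0(j)$. Since $\gamma^{2m}\ge1/2$, this gives the first half of (R).

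At an entry, compare the two actions until they meet at stage $p-2$ of the cycle in block $L-1$, after crossing phase $0$. Going on collects nonnegative rewards and pays $1$ at the last step. Quitting pays at least $1$ at once and earns nothing positive. So going on is strictly better, and the claim follows.

By Lemma 2, track $0$ now spells $\#00\cdots0$ and track $1$ spells $\#10\cdots0$. Inequality (4) applies to the next update, so the loop at iteration $2m+1$ encodes a configuration with $N=1$.

From then on, whenever an entry is updated, going on has nonnegative value and quitting has negative value. So no entry quits again, and the proof of Theorem 2 applies as it stands. The loop at iteration $m2^{L-1}+1$ still encodes a configuration, which gives the bound. ∎

### Dependence on the horizon

The horizon need not be exponential in $m$ if we let $\theta$ depend on $m$.

**Theorem 4.** *There is a constant $n_0$ with the following property. For every $m=20L$ with $L\ge40$ and every $H\ge3200m^2$, there are an MDP with at most $n_0$ state-action pairs and rewards in $[-20,1]$, and an initial loop, for which the loss of NSPI$(m)$ is at least $H/160$ whenever*

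$$
m\le k\le\min\Big\{m\,2^{L-1},\ \frac{H}{3200\,m}\Big\}.
$$

For $L=\lceil\log_2H\rceil$ this is $\Omega(H/\log H)$ iterations. By Theorem 1, the loss is below $H/160$ after $m+9H$ iterations. The guarantee is thus tight up to a logarithmic factor, already on MDPs of constant size.

*Proof of Theorem 4.* Take the counter with $\theta=1-1/m$, so that $\theta^m(1-\theta)\ge1/(4m)$. Then (2) holds as soon as $2^\ell\le H/(1600m^2)$. Choose the largest such $\ell\le L-1$, and start from a loop that encodes $N=0$. By Theorem 2, the loop at iteration $m2^\ell$ encodes a configuration. Either $\ell=L-1$ or $m2^\ell>H/(3200m)$. ∎

### Predicting the iterates

**Theorem 5.** *There are a fixed MDP with rational data, a state $s$ and an action $a$ for which the following problem is PSPACE-complete. Given $\pi_1,\dots,\pi_m$, a rational $\gamma$, and an integer $K$ in binary, decide whether NSPI$(m)$, with ties broken by a fixed order, has $\pi_K(s)=a$.*

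The MDP is not part of the input. The instance is carried by the initial loop.

*Proof of Theorem 5.* An iteration takes polynomial time, and only $m$ policies and an iteration counter need to be stored. So the problem is in PSPACE.

For hardness, fix a one-tape Turing machine that decides a PSPACE-complete language in linear space, and hence in time $2^{O(|z|)}$ on input $z$. Write its configurations as words, with the control state attached to the scanned symbol. One step then applies a fixed rule $f$ to every three consecutive symbols, and halting configurations are left unchanged.

Our digit letters are pairs of a bit and a symbol, and we take $\ell=L-1$. The machine increments the bits as the counter does. It also remembers, across passes, the last two symbols read, which are initially empty. On reading the $j$-th symbol $x_j$ of its run, it writes $f(x_{j-2},x_{j-1},x_j)$. That cell is read again $L-1$ symbols later, so

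$$
x_{j+L}=f(x_{j-1},x_j,x_{j+1})\qquad(j\ge0).
$$

Place the initial configuration on the tape with $N=0$, leaving at each end three empty symbols that the head never visits. By induction, $x_{tL+1}\cdots x_{tL+L}$ is the configuration at time $t$, padded with empty symbols. The machine raises a permanent flag when it reads an accepting symbol.

Choose $L=O(|z|)$ large enough that the halting configuration is read before the last of the $2^{L-1}-1$ passes. Take $\theta=1/2$ and $H=4^m$, so that (2) holds. Let $E$ be the set of pairs whose state has the flag raised. Iteration $K=m2^{L-1}-8$ updates the Or nodes of block $L-1$ in the last simulated pass. By Theorem 2 and Lemma 2, $\pi_K(\mathrm{Or}_E)$ is the action false exactly when $z$ is rejected. The initial loop is computable in polynomial time, and PSPACE is closed under complement. ∎

## 5 Evaluating the loop once per period

The construction relies on each repair being evaluated at once, so that the lead changes many times within a sweep. This suggests evaluating only after the whole loop has been replaced:

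$$
v_k\leftarrow\begin{cases}v_{\pi_{k,m}}+\epsilon_k&\text{if $m$ divides $k$,}\\ Tv_{k-1}+\epsilon_k&\text{otherwise,}\end{cases}\qquad\pi_{k+1}\in\mathcal G(v_k). \tag{5}
$$

Without errors, this is Howard's algorithm for the $m$-step problem, a relative of multi-step greedy methods [1].

**Theorem 6.** *Algorithm (5) satisfies the bound of Theorem 1 at every multiple $k$ of $m$. If $\epsilon=0$ and $\alpha\in(0,1)$, its loss is at most $\alpha V_{\max}$ at every multiple $k$ of $m$ with*

$$
k\ge m\Big(1+C\Big\lceil\log_2\frac{2H}{\alpha}\Big\rceil\Big),\qquad\text{where } C=\big(1+\log_{5/4}(1+nH)\big)^{n^2}.
$$

For fixed $\alpha$, this is polynomial in $m$ on the MDP of Theorem 3 with $H=4^m$. It is polylogarithmic in $H$ on the MDPs of Theorem 4 with $m=\Theta(\log H)$. In both cases, the additional exact evaluations of NSPI cause a superpolynomial slowdown.

*Proof of Theorem 6.* Write $V_i=v_{\pi_{im,m}}$, $T_i=T_{im,m}$ and $\Gamma_i=\Gamma_{im,m}$. Put $G_i=(I-\Gamma_i)^{-1}$ and $\Delta_i=V_{i+1}-V_i$.

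Both $T^mV_i$ and $T_{i+1}V_i$ are within $e=(\gamma+\dots+\gamma^m)\epsilon$ of $Tv_{(i+1)m-1}$. Hence $T_{i+1}V_i\ge T^mV_i-2e\ge V_i-2e$, and

$$
\Delta_i=G_{i+1}(T_{i+1}V_i-V_i)\ge-\frac{2e}{1-\gamma^m}.
$$

It follows that

$$
V_{i+1}=T_{i+1}V_i+\Gamma_{i+1}\Delta_i\ge T^mV_i-\frac{2e}{1-\gamma^m}=T^mV_i-\frac{2\gamma\epsilon}{1-\gamma}.
$$

So $\|v_*-V_{i+1}\|_\infty\le\gamma^m\|v_*-V_i\|_\infty+2\gamma\epsilon/(1-\gamma)$, and the first claim follows by induction.

Now let $\epsilon=0$ and $g_i=T^mV_i-V_i\ge0$. Then $\Delta_i=G_{i+1}g_i\ge g_i$. Assign to $i$ the *class* formed by the integers $\lfloor\log_{5/4}(1+nG_{i+1}(s,s'))\rfloor$ over all pairs of states. The entries of $G_{i+1}$ lie in $[0,H]$, so there are at most $C$ classes.

If $i<j$ have the same class, then $G_{j+1}\le\frac54G_{i+1}+\frac1{4n}$ entrywise. Therefore

$$
\Delta_i+\Delta_j\le V_{j+1}-V_i=G_{j+1}(T_{j+1}V_i-V_i)\le G_{j+1}g_i\le\tfrac54\Delta_i+\tfrac14\|\Delta_i\|_\infty,
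$$

which gives $\|\Delta_j\|_\infty\le\frac12\|\Delta_i\|_\infty$.

Put $\rho=\lceil\log_2(2H/\alpha)\rceil$. Among the indices up to $C\rho+1$, some $\rho+1$ share a class. The last of them, $j$, has $\|\Delta_j\|_\infty\le2^{1-\rho}V_{\max}$. Thus $\|v_*-V_j\|_\infty\le H\|g_j\|_\infty\le\alpha V_{\max}$, and the later values are at least $V_j$. ∎

## 6 Discussion, conclusion and future work

The $m$ stored policies that make NSPI robust to errors also act as a memory that the algorithm can read and rewrite. On a fixed MDP, this yields a running time exponential in $m$ and iterates that are PSPACE-complete to predict. These effects concern periods much shorter than the horizon. For the choice $m\approx H$ suggested in [14], Theorem 1 already gives relative accuracy $\alpha$ within $O(\log(1/\alpha))$ sweeps.

Several ingredients of our construction have precedents. Binary counters, and the use of temporarily attractive actions to hold back good ones, come from Friedmann [5] and Fearnley [2]. Fearnley and Savani [3, 4] evaluate circuits by policy improvement, using a clock and two copies that exchange roles. Encoding a binary expansion in transition probabilities goes back to Rabin [11]. In the earlier lower bounds, each bit has its own states and its own scale of rewards or priorities. That is not possible here, because all blocks of the ring are identical and of bounded size. The new ingredients are the reading of the tape from the timing of repairs, and the regeneration of the faults in every sweep.

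We have not tried to make the MDPs small, and our periods are multiples of a fixed integer. The construction also uses random transitions to weight the digits, and we do not know whether a fixed deterministic MDP can force a number of iterations superpolynomial in $m$. Finally, [14] describes a second algorithm whose period grows without bound. It would be interesting to know whether its loop can serve as an unbounded tape.

## References

[1] Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. In *ICML*, 2018.

[2] J. Fearnley. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

[3] J. Fearnley and R. Savani. The complexity of the simplex method. In *STOC*, 2015.

[4] J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. In *SODA*, 2016.

[5] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *LICS*, 2009.

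[6] T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[7] R. Hollanders, J.-C. Delvenne, and R. M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. In *CDC*, 2012.

[8] B. Lesner and B. Scherrer. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.

[9] J. Pérolat, B. Piot, B. Scherrer, and O. Pietquin. On the use of non-stationary strategies for solving two-player zero-sum Markov games. In *AISTATS*, 2016.

[10] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[11] M. O. Rabin. Probabilistic automata. *Information and Control*, 6(3), 1963.

[12] B. Scherrer. Approximate policy iteration schemes: a comparison. In *ICML*, 2014.

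[13] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3), 2016.

[14] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS*, 2012. arXiv:1211.6898.

[15] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 2011.

[16] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
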